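# Proximal Width: Minimax Rates for Causal Effects with Weak Proxies in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxies of hidden variables identify causal effects that are otherwise out of reach. As the proxies weaken, the resulting integral equations become ill-conditioned, at a rate that can be exponential in the number of hidden variables. We determine how much of this loss is unavoidable.

We consider finite-state causal models on an arbitrary directed acyclic graph. Some hidden variables have no proxies, while each of the others has two proxy children of strength $\varepsilon$ with unknown error distributions. We define an integer $w$, the *proximal width* of the graph and the query. The effect is identified exactly when $w<\infty$, and proxies are unnecessary exactly when $w=0$. In all other cases, under a standard separation condition, the minimax error for large $n$ is of order $\varepsilon^{-\max(w,2)}/\sqrt n$. For longitudinal graphs, the rate holds at every sample size and $w$ is given by a minimum cut formula. In these graphs $w$ is also the least number of hidden variables whose proxies must be analyzed jointly, and dropping the separation condition costs at most one more power of $\varepsilon$.

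## 1. Introduction

An identification formula is useful only if it can be evaluated with a feasible amount of data. This is a pressing concern for methods based on proxies, which undo measurement error by inverting conditional distributions.

Two theories of identification are relevant here. The ID algorithm uses only the causal graph, and is complete (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Proxy methods use noisy measurements of hidden variables, through either bridge functions (Miao et al., 2018) or spectral decompositions (Hu and Schennach, 2008; Kuroki and Pearl, 2014). The proximal ID algorithm of Shpitser, Wood-Doughty and Tchetgen Tchetgen (2023) combines the two in graphs that contain both ordinary and "proxy-admitting" hidden variables. Those authors single out the class of models in which each proxy-admitting variable has its own proxy children. They leave open how to choose among the many identifying sequences when building an estimator. They also ask for a general method, in the style of sum-product algorithms, that lowers the dimension of the integral equations.

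Subsequent work has enlarged the set of identification steps (Schott, 2026), derived efficient estimators for a point treatment (Cui et al., 2024), and studied inference for a point treatment with weak proxies (Wang et al., 2026). Closest to our setting, Guo et al. (2026) construct root-$n$ estimators with several hidden variables, using a product of weights with one factor for each hidden variable. To our knowledge, the best possible dependence on proxy strength has not been determined for general graphs.

We determine it for the class just described, with finite state spaces and with no restriction on the edges among the non-proxy variables. With $m$ hidden variables, a single bridge equation can have condition number of order $\varepsilon^{-2m}$. The unavoidable factor is $\varepsilon^{-\max(w,2)}$, where $w\le m$ can be read from the graph. A hidden Markov chain of confounders has $w=2$ at any length, whereas $m$ confounders of one treatment and one outcome have $w=m$. The lower bound covers all estimators, whether or not they use bridge functions.

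Several earlier ideas enter the proofs. Amorino and Gloter (2025) bound the information passing through componentwise privacy channels by a weighted sum over margins. We use the same kind of expansion, although our channels are unknown. Lee and Bareinboim (2020) assemble a causal effect from factors identified in different margins, which corresponds to our tilings. Kivva et al. (2026) show that margins can identify more than do-calculus derives, and the three-term pattern in §4.1 also appears in their example. Our lower bound develops the parity models of Shpitser and Pearl (2006), superposed across hedges as in Lee et al. (2019).

In §2 we state the model and work through a first example. In §3 we put the ID algorithm in a form that allows any subset of the hidden variables to be revealed. The width and the main results are in §4, and §5 concludes. Appendix A contains the proofs, and Appendix B treats longitudinal graphs.

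## 2. Notation and Illustration of the Cost of Weak Proxies

Let $\mathcal G$ be a directed acyclic graph on $N=V\cup U\cup L$. The variables $V$ are observed, $U=\{U_1,\dots,U_m\}$ are proxy-admitting hidden variables, and $L$ are ordinary hidden variables. Hidden variables may have parents. We assume only that every $U_j$ has a descendant in $V$.

Each $U_j$ has two further observed children $Z_j$ and $W_j$, which have no other neighbors and are not counted in $N$. The state spaces of $V$, $U$ and the proxies are finite and known. Those of $L$ are finite and arbitrary.

A model $\theta$ consists of kernels $f_i(x_i\mid x_{\mathrm{pa}(i)})$ for $i\in N$, together with column-stochastic *channels* $C_j^Z=p(Z_j\mid U_j)$ and $C_j^W=p(W_j\mid U_j)$. All of these are unknown. We observe $n$ independent draws from the law $P_\theta$ of $(V,Z,W)$. Given disjoint $A,Y\subseteq V$ with $Y\ne\emptyset$, the target is
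$$\psi(\theta)=p(Y(a)=y).$$

Norms are Euclidean. Fix $\kappa\in(0,1)$ and let $\varepsilon\in(0,1/2]$.

**Assumption 1 (positivity).** $p(v,u)\ge\kappa$ for all $v,u$.

**Assumption 2 (proxy strength).** Every channel $C$ satisfies
$$\kappa\varepsilon\|x\|\le\|Cx\|\le\kappa^{-1}\varepsilon\|x\|$$
for all vectors $x$ whose entries sum to zero.

**Assumption 3 (separation).** For all $j$ and all $u\ne u'$,
$$\|p(V\mid U_j=u)-p(V\mid U_j=u')\|\ge\kappa.$$

Assumption 2 is a quantitative completeness condition: a proxy shrinks the difference between two laws of $U_j$ by a factor of order $\varepsilon$. Assumption 3 is a version of the distinctness condition of Hu and Schennach (2008) and Kuroki and Pearl (2014). It does not require $V$ to be complete for $U_j$. Bridge methods do not need it, so we also study the model without it.

Let $\Theta_\varepsilon$ be the set of models satisfying Assumptions 1–3, and define
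$$\mathrm{Risk}(n,\varepsilon)=\inf_{\hat\psi}\ \sup_{\theta\in\Theta_\varepsilon}\big\{E_\theta(\hat\psi-\psi(\theta))^2\big\}^{1/2}.$$
Define $\Theta^+_\varepsilon$ and $\mathrm{Risk}^+$ in the same way, with Assumption 3 omitted.

Constants, including those in $O(\cdot)$, may depend on the graph, the state spaces and $\kappa$, but never on $n$, $\varepsilon$ or the model. **Upper bounds hold for all state spaces and all $\kappa$. Lower bounds hold for suitable finite state spaces and values $a,y$, depending only on the graph and the query, and for all small enough $\kappa$.** State spaces are chosen in the same way in completeness proofs for the ID algorithm. We write $\asymp$ when the two bounds match.

### 2.1 An Example With Several Confounders

Consider the graph with edges $A\to Y$ and $A\leftarrow U_j\to Y$ for $j=1,\dots,m$. The proximal g-formula inverts $p(W\mid Z,a)$, whose smallest singular value can be of order $\varepsilon^{2m}$. The problem itself is much better conditioned.

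**Theorem 1 (several confounders).** *In this graph,*
$$\mathrm{Risk}\asymp\min\Big\{1,\frac{\varepsilon^{-\max(m,2)}}{\sqrt n}\Big\},\qquad \mathrm{Risk}^+\asymp\min\Big\{1,\frac{\varepsilon^{-(m+1)}}{\sqrt n}\Big\}.$$

*Proof.* Both widths defined in §4 equal $m$ here. Theorems 4 and 5 therefore give everything except the lower bound on $\mathrm{Risk}^+$.

Take independent binary $U_j$, with $p(U_1=1)=q$ near $1/3$ and the others uniform. Let $s_j$ be $U_j$ standardized to mean zero and variance one, and put $s=\prod_js_j$. For a small fixed $\rho>0$, set
$$p(A=a,Y=1\mid u)=\tfrac14,\qquad p(A=a,Y=0\mid u)=\tfrac14+(2a-1)\rho s,\qquad a\in\{0,1\}.$$
Let each proxy of $U_j$ be a $\pm1$ variable with conditional mean $\varepsilon s_j/2$. Then
$$p(Y(1)=1)=\tfrac12\sum_{k\ge0}(-2\rho)^kE s^k .$$
The first moment that depends on $q$ is the third if $m=1$ and the fourth if $m\ge2$. Its derivative at $q=1/3$ is nonzero, so $d\psi/dq\ne0$ when $\rho$ is small.

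At proxy values $(z_j,z_j')$, the observed law depends on $q$ only through
$$\prod_j\Big\{\frac{\varepsilon(z_j+z'_j)}2+\frac{\varepsilon^2z_jz'_j}{4}Es_j^3\Big\}.$$
Changing $q$ by $t$ therefore changes this law by $O(|t|\varepsilon^{m+1})$. All observed probabilities are bounded below, so the $\chi^2$ divergence is $O(t^2\varepsilon^{2m+2})$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives the result. ∎

## 3. The ID Algorithm With Some Hidden Variables Revealed

Let $R\subseteq N\setminus A$ consist of $Y$ and all vertices with a directed path to $Y$ that avoids $A$. Only the kernels of vertices in $R$ enter $\psi$. Every hidden parent of a vertex of $R$ lies in $R$.

For $J\subseteq[m]$, imagine that $U_J=\{U_j:j\in J\}$ is revealed. We use the following terms.

- A vertex is *$J$-hidden* if it lies outside $V\cup U_J$. An edge is $J$-hidden if its tail is.
- A set of vertices is *$J$-connected* if the $J$-hidden edges inside it connect it, ignoring directions.
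- A *$J$-block* is a maximal $J$-connected subset of $R$.
- A *hedge* for a $J$-block $T$ is a $J$-connected set $F\supsetneq T$ in which every vertex has a directed path to $T$ inside $F$.
- A $J$-block is *solvable* if it has no hedge.

These are the districts and hedges of the ID algorithm for $p(V,U_J)$, written without latent projection. By maximality of $T$, a hedge is never contained in $R$.

If $F$ contains all $J$-hidden parents of its members, define
$$Q_F^J=\sum_{x_{F\setminus(V\cup U_J)}}\ \prod_{i\in F}f_i .$$
This is a function of $(v,u_J)$. Part (a) of the next lemma is the usual soundness argument for the ID algorithm.

**Lemma 2 (block kernels).** *Let $T$ be a solvable $J$-block.*

*(a) The kernel $Q_T^J$ is obtained from $p(V,U_J)$ by a fixed sequence of sums, products and quotients. Under Assumption 1 this map is Lipschitz.*

*(b) If $J\subseteq J'$, then $T$ is a union of solvable $J'$-blocks.*

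*Moreover, solvability of a block can be decided in polynomial time.*

We call the $[m]$-blocks *atoms*, and write $Q_D=Q_D^{[m]}$ for an atom $D$. The g-formula gives
$$\psi=\sum_{x_{R\setminus(L\cup Y)}}\ \prod_{D}Q_D\ \Big|_{x_A=a,\ x_Y=y}. \tag{1}$$
For every $J$-block $T$,
$$Q_T^J=\sum_{x_{(T\cap U)\setminus U_J}}\ \prod_{D\subseteq T}Q_D. \tag{2}$$
The variables summed in (2) occur in no other factor of (1). Hence (1) depends on the atoms in $T$ only through $Q_T^J$.

## 4. Proximal Width

Once the channels have been learned, recovering $p(V,U_J)$ from the proxies amplifies sampling error by $\varepsilon^{-|J|}$. We should therefore use blocks that are solvable with small $J$. Let
$$\mathcal B_d=\{T: T\text{ is a solvable $J$-block for some }|J|\le d\}.$$
A sum-product scheme would partition $R$ into members of $\mathcal B_d$ and multiply their kernels. We first show that this can be improved.

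### 4.1 An Example With Overlapping Blocks

Take outcomes $Y_1,Y_2,Y_3$, treatments $A_1,\dots,A_4$, and the edges
$$Y_1\leftarrow U_1\to Y_2\leftarrow U_2\to Y_3,$$
$$A_1\to A_2\to Y_1,\qquad A_1\leftarrow L_1\to Y_1,$$
$$A_3\to A_4\to Y_3,\qquad A_3\leftarrow L_2\to Y_3 .$$
In addition, let $U_2,U_3$ be parents of both $A_1$ and $A_2$, and let $U_1,U_4$ be parents of both $A_3$ and $A_4$.

If $U_2$ or $U_3$ is not revealed, then adding it and $A_1,A_2$ to the block of $Y_1$ gives a hedge. For $J=\{2,3\}$, that block is $T_1=\{Y_1,Y_2,U_1,L_1\}$ and is solvable. Thus $T_1$ is the only member of $\mathcal B_2$ containing $Y_1$. By symmetry, $T_2=\{Y_2,Y_3,U_2,L_2\}$ is the only one containing $Y_3$. These sets overlap, so no partition exists with $d=2$.

However, $\{Y_2\}$ is a solvable $\{1,2\}$-block, and the indicator vectors satisfy
$$1_R=1_{T_1}+1_{T_2}-1_{\{Y_2\}}.$$
To first order, the change in $\psi$ is a sum of contributions from the atoms. It therefore equals the contribution of $T_1$, plus that of $T_2$, minus that of $\{Y_2\}$. Each of these is controlled by a margin with only two hidden variables.

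### 4.2 The General Case

**Definition 3 (proximal width).** The *proximal width* and the *tiling width* are
$$w=\min\big\{d:\ 1_R\in\operatorname{span}_{\mathbb R}\{1_T:T\in\mathcal B_d\}\big\},$$
$$\bar w=\min\big\{d:\ R\text{ is a disjoint union of members of }\mathcal B_d\big\},$$
with $\min\emptyset=\infty$.

Clearly $w\le\bar w$. Both are zero exactly when all $\emptyset$-blocks are solvable, that is, when the ID algorithm succeeds. By Lemma 2(b), both are finite exactly when all atoms are solvable, that is, when the ID algorithm would succeed with $U$ observed. In §2.1, adding $A$ to the block of $Y$ gives a hedge unless $J=[m]$, so $w=\bar w=m$.

Put $e(0)=0$ and $e(d)=\max(d,2)$ for $d\ge1$. The following is our main result.

**Theorem 4 (minimax rate).** *Fix any graph and query as in §2. If $w=\infty$, then $\psi$ is not identified in $\Theta_\varepsilon$ for suitable state spaces. If $w<\infty$, then for all $n$ and $\varepsilon$,*
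$$c\min\Big\{1,\frac{\varepsilon^{-e(w)}}{\sqrt n}\Big\}\ \le\ \mathrm{Risk}(n,\varepsilon)\ \le\ C\min\Big\{\frac{\varepsilon^{-e(w)}}{\sqrt n}+\frac{\varepsilon^{-2e(m)}}{n},\ \ \frac{\varepsilon^{-e(\bar w)}}{\sqrt n}\Big\}.$$
*In particular,*
$$\mathrm{Risk}(n,\varepsilon)\asymp\frac{\varepsilon^{-e(w)}}{\sqrt n}\qquad\text{whenever } n\ge\varepsilon^{-4e(m)}.$$
*If $w=\bar w$, the lower bound is attained for every $n$.*

The two terms in $\max(w,2)$ have different sources. Learning the channels costs $\varepsilon^{-2}$. This is done separately for each hidden variable, so the cost does not compound. Reading a margin with $w$ hidden variables then costs $\varepsilon^{-w}$, because one proxy per variable suffices.

Without separation, the channels need not be identified. The effect still is, and at a comparable cost.

**Theorem 5 (rate without separation).** *If $w<\infty$, then $\psi$ is identified in $\Theta_\varepsilon^+$, and for all $n$ and $\varepsilon$,*
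$$\mathrm{Risk}(n,\varepsilon)\le\mathrm{Risk}^+(n,\varepsilon)\le C\,\frac{\varepsilon^{-(\bar w+1)}}{\sqrt n}.$$

Theorem 1 shows that the extra power cannot be removed in general.

The same proofs address the dimension of the integral equations. A system of equations, each involving the proxies of at most $d$ hidden variables, uses only the laws $p(V,Z_J,W_J)$ with $|J|\le d$.

**Corollary 6 (dimension).** *If $d\ge\bar w$, these laws determine $\psi$ in $\Theta^+_\varepsilon$. If $d<w$, then for suitable state spaces they do not determine $\psi$, even when the proxies are exact copies of the hidden variables.*

### 4.3 A Note On Computing the Width

Call a problem *longitudinal* if $R=N\setminus A$ and, in some topological order, each treatment is a parent of every later vertex. The pattern of confounding is otherwise arbitrary.

**Theorem 7 (computation).**

*(a) In every graph, $w\le\bar w\le2w$.*

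*(b) In a longitudinal problem, $w=\bar w$, and this number is found by at most $|N|^2$ minimum cut computations.*

*(c) Deciding whether $w\le d$ takes polynomial time for fixed $d$. It is NP-complete when $d$ is part of the input.*

For longitudinal problems, Theorem 4 is thus sharp at every sample size, and Corollary 6 gives the exact dimension. Part (c) shows that choosing an optimal strategy is hard in general, even after the analyst has assigned proxies to hidden variables.

### 4.4 A Note On Scope

The upper bounds are attained by minimum distance estimators, for which we make no claim of computational efficiency. The rates are worst-case rates, and particular distributions may be easier.

The lower bound also holds in any larger model, for instance one that permits edges $Z_j\to A$ and $W_j\to Y$. The upper bounds use the absence of such edges. In particular, we do not settle completeness of the proximal ID algorithm for arbitrary proxy structures. When $w<\bar w$, our bounds leave a gap at small sample sizes. Without separation, they place the exponent between $e(w)$ and $\bar w+1$.

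## 5. Conclusions

The ID algorithm divides queries into those that are identified and those that are not. For hidden variables with proxy children, the proximal width refines this division into a scale from zero to infinity, and the position of a query on this scale determines its minimax rate.

The scale has consequences for design. If $w\ge2$, halving the strength of the proxies multiplies the worst-case asymptotic variance by about $4^w$. Adding hidden variables leaves the exponent unchanged as long as the width does not grow. Extending these results to continuous hidden variables, and to proxies with causal effects of their own, remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

(a) Start with $F=N$, so that $Q_F^J=p(V,U_J)$. Alternate the following two steps.

*Step 1.* Replace $F$ by the set $F'$ of ancestors of $T$ in $\mathcal G[F]$, including $T$. Summing in reverse topological order shows that $Q^J_{F'}$ is the sum of $Q^J_F$ over the variables in $(F\setminus F')\cap(V\cup U_J)$.

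*Step 2.* Replace $F$ by its $J$-connected component $K$ containing $T$. Let $F_l$ consist of the first $l$ vertices of $F$ in a topological order, and let $i_l$ be the $l$-th vertex. Each $Q^J_{F_l}$ is obtained by summation as in Step 1. It factorizes as $\prod_{K'}Q^J_{K'\cap F_l}$ over the components $K'$ of $F$. Hence
$$Q_K^J=\prod_{l:\,i_l\in K}Q^J_{F_l}\big/Q^J_{F_{l-1}}.$$

Both steps preserve closure under $J$-hidden parents. Neither decreases the kernel pointwise, so all kernels that occur lie in $[\kappa,1]$ and each operation is Lipschitz.

The process stops at $T$ or at a hedge for $T$. Every hedge is contained in every iterate. The process therefore reaches $T$ exactly when $T$ is solvable, which also gives a polynomial-time test.

(b) Every $J'$-hidden edge is $J$-hidden, so $T$ is a union of $J'$-blocks. If one of them had a hedge $F$, then $F\not\subseteq R$, and $F\cup T$ would be a hedge for the $J$-block $T$. ∎

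### A.2 Comparing Two Models With Unknown Channels

Let $\theta,\theta'\in\Theta_\varepsilon^+$ and $\delta=\|P_\theta-P_{\theta'}\|$. Primes refer to $\theta'$, and $\pi_j$ is the marginal law of $U_j$. Throughout this subsection, $\delta\le c_0\varepsilon^2$ for a small constant $c_0$.

Every channel $C$ has smallest singular value at least $c\varepsilon$. To see this, write $x=s\pi_j+x_0$ with $\mathbf 1^\top x_0=0$. Then $s=\mathbf 1^\top Cx=O(\|Cx\|)$, and so $\kappa\varepsilon\|x_0\|\le\|Cx_0\|=O(\|Cx\|)$.

Let $C^+$ be the pseudoinverse and $k$ the number of columns. The matrix
$$B=C^++k^{-1}\mathbf 1(\mathbf 1^\top-\mathbf 1^\top C^+)$$
satisfies $BC=I$, $\mathbf 1^\top B=\mathbf 1^\top$ and $\|B\|=O(1/\varepsilon)$. Form these inverses for the channels of $\theta$, and put
$$\Gamma_j=B_j^Z\,(C_j^{Z})',\qquad \Lambda_j=B_j^W\,(C_j^{W})'.$$
These are square matrices with column sums one. Applying the inverses to the laws of $Z_j$ and of $(Z_j,W_j)$ gives
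$$\Gamma_j\pi_j'=\pi_j+O(\delta/\varepsilon),\qquad \Gamma_j\operatorname{diag}(\pi'_j)\Lambda_j^\top=\operatorname{diag}(\pi_j)+O(\delta/\varepsilon^2). \tag{3}$$

Assumption 2 bounds $\Gamma_j$ on zero-sum vectors, and (3) bounds it on $\pi'_j$. Thus $\Gamma_j=O(1)$, and likewise $\Lambda_j=O(1)$. By (3), their determinants are bounded away from zero, so their inverses are also $O(1)$.

Write $\Gamma_J=\bigotimes_{j\in J}\Gamma_j$ and
$$r_J(v,u)=p(V=v,U_J=u)\Big/\prod_{j\in J}\pi_j(u_j).$$

**Lemma 8.** *For nonempty $J$ and all $v,u,\tilde u$,*
$$\Gamma_J(u,\tilde u)\,\{r_J(v,u)-r'_J(v,\tilde u)\}=O(\eta),\qquad \eta=\delta\varepsilon^{-|J|-1}.$$

Inverting all $2|J|$ proxies at once would give only $\delta\varepsilon^{-2|J|}$. The proof instead uses the second proxy of one hidden variable at a time.

*Proof.* Fix $v$, and write $p(u)$ and $p'(u)$ for the two probabilities of $(V=v,U_J=u)$. Inverting $Z_J$ gives
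$$p=\Gamma_Jp'+O(\delta\varepsilon^{-|J|}). \tag{4}$$
Inverting $Z_J$ and a single $W_j$, with $j\in J$, gives
$$1\{s=u_j\}\,p(u)=\sum_{\tilde u}\Lambda_j(s,\tilde u_j)\Gamma_J(u,\tilde u)p'(\tilde u)+O(\eta).$$
Multiply by $\Lambda_j^{-1}(\tau,s)$ and sum over $s$:
$$\Lambda_j^{-1}(\tau,u_j)\,p(u)=\sum_{\tilde u:\,\tilde u_j=\tau}\Gamma_J(u,\tilde u)p'(\tilde u)+O(\eta). \tag{5}$$

Define bounded linear maps from vectors to matrices by
$$(\Phi_jx)(s,\tau)=\Gamma_j(s,\tau)x(\tau),\qquad (\Psi_jx)(s,\tau)=\Lambda_j^{-1}(\tau,s)\,(\Gamma_jx)(s).$$
Equations (4) and (5) say that $\{(\Phi_j-\Psi_j)\otimes\Gamma_{J\setminus j}\}p'=O(\eta)$. Since $\Gamma_{J\setminus j}^{-1}$ is bounded, we also have $\{(\Phi_j-\Psi_j)\otimes I\}p'=O(\eta)$.

Maps acting on different coordinates commute. We may therefore replace the $\Phi_j$ by the $\Psi_j$ one at a time, at a cost of $O(\eta)$ each. Using (4) again,
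$$\Gamma_J(u,\tilde u)p'(\tilde u)=p(u)\prod_{j\in J}\Lambda_j^{-1}(\tilde u_j,u_j)+O(\eta).$$
By (3), $\Lambda_j^{-1}(\tau,s)=\Gamma_j(s,\tau)\pi_j'(\tau)/\pi_j(s)+O(\eta)$. Substitute this and divide by $\prod_j\pi'_j(\tilde u_j)$. ∎

**Lemma 9.** *If $\theta,\theta'\in\Theta_\varepsilon$, the states of each $U_j$ in $\theta'$ can be relabeled so that, for every $J$,*
$$\|p(V,U_J)-p'(V,U_J)\|=O(\delta\varepsilon^{-e(|J|)}).$$

*Proof.* The matrix $\Gamma_j$ is bounded, and its determinant is bounded away from zero. So there is a permutation $\tau$ with $|\Gamma_j(u,\tau(u))|\ge c$ for every $u$. Relabel so that $\tau$ is the identity.

Apply Lemma 8 with $J=\{j\}$, for which $r_J(v,u)=p(v\mid u)$. The diagonal entries give $\|p(V\mid u)-p'(V\mid u)\|=O(\delta/\varepsilon^2)$. By Assumption 3, $\|p(V\mid u)-p'(V\mid\tilde u)\|\ge\kappa/2$ for $\tilde u\ne u$, provided $c_0$ is small. Lemma 8 now shows that the off-diagonal entries of $\Gamma_j$ are $O(\delta/\varepsilon^2)$.

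The columns sum to one, so $\Gamma_j=I+O(\delta/\varepsilon^2)$. The claim follows from (4), the case $J=\emptyset$ being immediate. ∎

### A.3 Upper Bounds

Assume $w<\infty$. We prove three inequalities:
$$|\psi-\psi'|=O\big(\delta\varepsilon^{-e(\bar w)}\big)\quad\text{on }\Theta_\varepsilon, \tag{6}$$
$$|\psi-\psi'|=O\big(\delta\varepsilon^{-e(w)}+\delta^2\varepsilon^{-2e(m)}\big)\quad\text{on }\Theta_\varepsilon, \tag{7}$$
$$|\psi-\psi'|=O\big(\delta\varepsilon^{-\bar w-1}\big)\quad\text{on }\Theta^+_\varepsilon. \tag{8}$$
If $w=0$, they follow directly from Lemma 2. If $w\ge1$ and $\delta>c_0\varepsilon^2$, they are trivial. We may therefore use §A.2.

*Proof of (6).* Relabel as in Lemma 9, which does not change $\psi'$. By Lemmas 2 and 9, every solvable $J$-block satisfies
$$\|Q_T^J-(Q_T^{J})'\|=O(\delta\varepsilon^{-e(|J|)}). \tag{9}$$
By (1) and (2), $\psi$ is a sum of products of the kernels in an optimal tiling. This gives (6).

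*Proof of (7).* All atoms are solvable, so (9) gives
$$\Delta:=\max_D\|Q_D-Q'_D\|=O(\delta\varepsilon^{-e(m)}).$$
For a union $X$ of atoms, let $\psi_X$ be (1) with $Q_D$ replaced by $Q_D'$ for all $D\subseteq X$. By multilinearity,
$$\psi_X-\psi=\sum_{D\subseteq X}(\psi_D-\psi)+O(\Delta^2).$$
Write $1_R=\sum_{T\in\mathcal B_w}\alpha_T1_T$. Then $\sum_{T\supseteq D}\alpha_T=1$ for every atom $D$, and hence
$$\psi'-\psi=\psi_R-\psi=\sum_T\alpha_T(\psi_T-\psi)+O(\Delta^2).$$
By (2) and (9), each $\psi_T-\psi$ is $O(\delta\varepsilon^{-e(w)})$.

*Proof of (8).* Put $\eta=\delta\varepsilon^{-\bar w-1}$ and $\Gamma=\Gamma_{[m]}$. For uniformly bounded functions $h,h'$ of $(v,u)$, write $h\sim h'$ if
$$\Gamma(u,\tilde u)\{h(v,u)-h'(v,\tilde u)\}=O(\eta)\quad\text{for all }v,u,\tilde u.$$
This relation is preserved by products, by quotients with denominators bounded below, and by sums over coordinates of $v$.

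It is also preserved when we average $h$ over $u_j\sim\pi_j$ and $h'$ over $\tilde u_j\sim\pi'_j$. Indeed, multiply the defining relation by $\pi_j'(\tilde u_j)$ and sum over $u_j,\tilde u_j$. The signed measure $\Gamma_j(u_j,\tilde u_j)\pi'_j(\tilde u_j)$ has margins $\pi_j+O(\eta)$ and $\pi'_j$. This gives the relation for the averages with $\Gamma_{[m]\setminus j}$ in place of $\Gamma$. Multiplying by the bounded factor $\Gamma_j$ restores $\Gamma$.

Now normalize the kernels by
$$\bar Q^J_F=Q^J_F\Big/\prod_{j\in J:\,U_j\in F}\pi_j(u_j).$$
For $|J|\le\bar w$, Lemma 8 gives $\bar Q_N^J\sim(\bar Q_N^J)'$, the case $J=\emptyset$ being trivial. The steps of §A.1 hold for normalized kernels, with each sum over $u_j$ replaced by an average under $\pi_j$. Hence $\bar Q_T^J\sim(\bar Q_T^J)'$ for every block in an optimal tiling.

By (1) and (2), we obtain $\psi$ by multiplying these kernels, averaging over $u\sim\bigotimes_j\pi_j$, and summing over coordinates of $v$. Thus $\Gamma(u,\tilde u)(\psi-\psi')=O(\eta)$. Summing over $u$ proves (8).

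*From these inequalities to risk.* Let $P_n$ be the empirical law. Choose $\hat\theta$ in the relevant class to minimize $\|P_{\hat\theta}-P_n\|$ within $n^{-1/2}$, and put $\hat\psi=\psi(\hat\theta)$. Then
$$\delta=\|P_{\hat\theta}-P_\theta\|\le2\|P_n-P_\theta\|+n^{-1/2},$$
so $E\delta^2=O(n^{-1})$ and $E\delta^4=O(n^{-2})$. The upper bounds in Theorems 4 and 5 follow, and $\delta=0$ gives identification.

The proof of (8) uses only the laws $p(V,Z_J,W_J)$ with $|J|\le\bar w$. This proves the first half of Corollary 6. ∎

### A.4 A Curve of Models With Constant Margins

For $\lambda\in\mathbb R^R$, write $\lambda(X)=\sum_{i\in X}\lambda_i$.

**Lemma 10.** *Let $\mathcal J$ be a family of subsets of $[m]$. Suppose that $\lambda(R)\ne0$, and that $\lambda(T)=0$ for every solvable $J$-block $T$ with $J\in\mathcal J$. Then there is a smooth curve of strictly positive kernels, on finite state spaces, along which every $p_t(V,U_J)$ with $J\in\mathcal J$ is constant and $d\psi/dt\ne0$ at $t=0$.*

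*Proof.* Each variable will be a vector of signs, meaning $\pm1$ coordinates, which we say it *holds*. Densities are taken with respect to uniform measure.

A *gadget* specifies the signs held by each vertex, a positive conditional density $f_i$ for each $i\in N$, and a real function $g_i$ for each $i\in R$. Both functions depend only on signs held by $i$ and its parents. For $X\subseteq R$, put
$$\mu_X=\prod_{i\in X}g_i\prod_{i\in N\setminus X}f_i .$$
Let $E_J$ denote the average over signs held by $J$-hidden vertices. Let $\nu$ be the average of $\prod_{i\in R}g_i$ over signs held in $R\setminus Y$, with the signs held in $A\cup Y$ set to $+1$.

We multiply gadgets by giving them disjoint signs and multiplying their functions vertex by vertex. Both $E_J\mu_X$ and $\nu$ are multiplicative under this operation. We use two kinds of gadget, and say that an edge *crosses* a set if exactly one of its ends lies in the set.

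*The edge gadget.* Each edge of $\mathcal G[R]$ has a sign, held by its tail. Each $i\in R$ holds a marker sign $s_i$, and each $i\in Y$ holds an output sign. Put $f_i=1$. Let $g_i$ be the product of $1+s_i$, the signs of all edges at $i$, and the output sign of $i$ if it has one.

Every $i\in R$ holds an edge sign or an output sign, so $g_i$ averages to zero over the signs held by $i$. Each edge sign occurs twice in $\prod_Rg_i$, so $\nu=2^{|Y|}$. If $X$ is not a union of $J$-blocks, some $J$-hidden edge of $\mathcal G[R]$ crosses $X$. Its sign occurs once in $\mu_X$, so $E_J\mu_X=0$.

*The hedge gadget.* Let $F$ be a hedge for a $J$-block $T$. Put $H=F\setminus T$ and $\rho=1/2$. Each edge of $\mathcal G[F]$ has a sign, held by its tail. Let $\sigma_i$ be the product of the signs of the edges at $i$, and let $\sigma_K=\prod_{i\in K}\sigma_i$. Thus $\sigma_K$ is the product over edges crossing $K$, and $\sigma_T=\sigma_H$.

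Set $f_i=1+\rho\sigma_i$ for $i\in H$, and $f_i=1$ otherwise. These are densities because each vertex of $H$ has a child in $F$. Set $g_i=f_i$ for $i\in R\setminus T$.

Give each $J$-hidden vertex of $T$ one more sign, its *mode*. At least one such vertex exists. Indeed, some $J$-hidden edge joins $T$ and $H$, and its tail lies in $T$ because $T$ contains its $J$-hidden parents. As $T$ is $J$-connected, each $i\in T$ sees at least one mode, held by itself or a parent. For $i\in T$, define
$$g_i=\begin{cases}\sigma_i&\text{if all modes seen by $i$ are }+1,\\ c_i&\text{if all are }-1,\\ 0&\text{otherwise,}\end{cases}$$
where the constants satisfy $\prod_Tc_i=-\rho^{|H|}$.

By connectivity, $\prod_Tg_i$ vanishes unless all modes agree. Its average over the modes is $c(\sigma_T-\rho^{|H|})$ for some $c>0$. Hence, for $X\supseteq T$, the average of $\mu_X$ over the modes is
$$c(\sigma_H-\rho^{|H|})\prod_{i\in H}(1+\rho\sigma_i)=c\sum_{K\subseteq H}\big(\rho^{|H|-|K|}-\rho^{|H|+|K|}\big)\sigma_K. \tag{10}$$
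The term $K=\emptyset$ is zero. Every other $K$ is crossed by a $J$-hidden edge of $\mathcal G[F]$. Thus $E_J\mu_X=0$ whenever $X\supseteq T$.

Next, $\nu$ is the average of
$$c(\sigma_T-\rho^{|H|})\prod_{i\in H\cap R}(1+\rho\sigma_i).$$
Each nonempty $K\subseteq F\cap R$ is a proper subset of $F$, so it is crossed by a $J$-hidden edge. The tail of that edge lies in $K$ or is a hidden parent of a vertex in $K$. In either case it lies in $R\setminus Y$, so $\sigma_K$ averages to zero. Only the constant term survives, and $\nu=-c\rho^{|H|}\ne0$.

*The curve.* Multiply the edge gadget by one hedge gadget for each pair of a set $J\in\mathcal J$ and an unsolvable $J$-block. In the product, keep the density $f_i$ for $i\notin R$, and use
$$f_i+\gamma\exp(t\lambda_i)\,g_i\qquad\text{for }i\in R.$$
This averages to one over the signs held by $i$, because of the edge gadget. It is positive for $|t|\le1$ and small $\gamma>0$. The density of $(V,U_J)$ is
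$$\sum_{X\subseteq R}\gamma^{|X|}\exp\{t\lambda(X)\}\,E_J\mu_X .$$
For $J\in\mathcal J$, only unions of solvable $J$-blocks contribute. These have $\lambda(X)=0$, so the density is constant in $t$.

Take $a$ and $y$ to be the all-plus values. The derivative of $\psi$ at zero is a polynomial in $\gamma$, whose coefficient of $\gamma^{|R|}$ is a positive multiple of $\lambda(R)\nu\ne0$. It is therefore nonzero for a suitable small $\gamma$. ∎

If $d<w$, linear duality supplies such a $\lambda$ for $\mathcal J=\{J:|J|\le d\}$. This proves the second half of Corollary 6.

### A.5 Lower Bounds

**Enforcing separation.** We enlarge the curve so that it satisfies Assumption 3. For each $j$, choose a directed path from $U_j$ to an observed vertex. Give $U_j$ a new independent uniform sign $\zeta_j$, and give every later vertex of the path a relay sign.

Let $h_j\in(0,1/2]$ be an injective function of all coordinates of $U_j$ other than $\zeta_j$. These include any relay signs that $U_j$ holds for other paths. The first relay on path $j$ has conditional mean $\zeta_jh_j$. Each later relay has conditional mean equal to half its predecessor.

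Given $U_j$, the last relay has mean equal to a fixed positive multiple of $\zeta_jh_j$. This is an injective function of $U_j$, so Assumption 3 holds uniformly in $t$.

For $j\notin J$, averaging over $\zeta_j$ removes $h_j$ from the joint density. So the law of the new coordinates of $(V,U_J)$, given all old coordinates, depends only on the old coordinates of $U_J$, and not on $t$. Constant margins therefore remain constant.

Summing over the new coordinates of $Y$ recovers the old target. Thus some value $y$ of the enlarged outcome has nonzero derivative. Assumption 1 holds for small $\kappa$ by positivity.

**The case $w\ne1$.** Apply Lemma 10 with $\mathcal J=\{J:|J|<w\}$, and enforce separation. Give both proxies of $U_j$ the same $k_j$ states as $U_j$, and the channel
$$C_j=(1-\varepsilon)k_j^{-1}\mathbf 1\mathbf 1^\top+\varepsilon M_j, \tag{11}$$
with $M_j=I$. Assumption 2 holds.

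The observed law $P_t$ is a polynomial in $\varepsilon$. Its coefficient of $\varepsilon^d$ depends only on the margins $p_t(V,U_J)$ with $|J|\le d$. If $w=\infty$, then $P_t$ is constant and $\psi$ is not identified.

Otherwise $P_t-P_0=O(|t|\varepsilon^w)$. Since $P_0$ is bounded below, $\chi^2(P_t,P_0)=O(t^2\varepsilon^{2w})$. Le Cam's bound with $t=c\min\{1,\varepsilon^{-w}/\sqrt n\}$ proves the lower bound for $w=0$ and for $w\ge2$.

**The case $w=1$.** We gain a second power of $\varepsilon$ by letting the channels move with $t$. Choose an unsolvable $\emptyset$-block $T$, with hedge $F$ and $H=F\setminus T$.

Split every $U_j$ into $U_j^-\to U_j^+$, where $U_j^-$ inherits the parents and $U_j^+$ the children. A model on the split graph is a model on $\mathcal G$ with $U_j=(U_j^-,U_j^+)$. The split versions of $T$ and $F$ are again a block and its hedge.

On the split graph, use the edge gadget times this one hedge gadget. Let $\lambda$ be the indicator of a vertex $i_0\in T$. The resulting curve has the form
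$$p_t=p^0+\exp(t)\,p^1,$$
where $p^1$ collects the terms with $i_0\in X$. As in Lemma 10, the $V$-margin of $p^1$ is zero and $d\psi/dt\ne0$.

For $b=0,1$, let $\mathcal E_j^b$ be the span, over $v$, of the functions $u_j\mapsto p^b(v,u_j)$. We claim that
$$\mathcal E_j^0\cap\mathcal E_j^1=\{0\}. \tag{12}$$
Only unions $X$ of $\{j\}$-blocks contribute to these margins. There are three cases.

*Suppose $U_j$ lies outside $F$.* Then $T$ is a $\{j\}$-block and (10) still averages to zero. So $\mathcal E_j^1=\{0\}$.

*Suppose $U_j$ lies in $T$.* The edge gadget's factor in $E_{\{j\}}\mu_X$ is a function of $v$ times a function $\varphi_X(u_j)$. Here $\varphi_X$ is the product of the factors $1+s_i$ for $i\in X\cap\{U_j^-,U_j^+\}$ and of the crossing edge signs held by $U_j$. Distinct functions of this form are linearly independent.

The function $\varphi_X$ determines which of $U_j^-$, $U_j^+$ and the children of $U_j^+$ lie in $X$. Every $\{j\}$-block inside $T$ contains one of these vertices. So $\varphi_X$ determines whether $i_0\in X$, and (12) follows.

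*Suppose $U_j$ lies in $H$.* Then $T$ is a $\{j\}$-block, so $X$ either misses $T$ or contains it. The hedge gadget's factor is $E_{\{j\}}$ applied to $\sum_{K\subseteq H}\rho^{|K|}\sigma_K$ in the first case, and to (10) in the second.

Write each surviving $\sigma_K$ as $\alpha_K(v)\beta_K(u_j)$, where both factors are products of signs. The $\beta_K$ are distinct. Indeed, if $\beta_K=\beta_{K'}$, then no $\emptyset$-hidden edge of $\mathcal G[F]$ crosses $K\triangle K'\subseteq H$, which forces $K=K'$. Since $\sigma_{U_j^+}$ depends only on $u_j$, the surviving sets come in pairs $K$ and $K\cup\{U_j^+\}$ with the same $\alpha_K$.

Suppose that a combination of the first factor with weights $c^0(v)$ equals a combination of the second with weights $c^1(v)$. Comparing coefficients of $\beta_K$ gives
$$\langle c^0,\alpha_K\rangle=c\rho^{|H|}\big(\rho^{-2|K|}-1\big)\langle c^1,\alpha_K\rangle .$$
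The two members of a pair have the same inner products and different sizes. So all inner products vanish, and both combinations are zero. Tensoring the two spans with all functions of the edge gadget's signs preserves their trivial intersection. This proves (12).

Now enforce separation. The margin of $(V,U_j)$ is multiplied by a function $\ell_0+\zeta_jh_j\ell_1$, where $\ell_0,\ell_1$ depend only on relay signs. The new spans lie in
$$\widetilde{\mathcal E}_j^b+\zeta_jh_j\widetilde{\mathcal E}_j^b,$$
where $\widetilde{\mathcal E}^b_j$ is $\mathcal E_j^b$ tensored with all functions of the relay signs held by $U_j$. Compare the parts that are even and odd in $\zeta_j$, and use $h_j>0$. This shows that (12) holds for the new spans too.

Let $\Pi_j$ be a projection onto the new $\mathcal E_j^1$ that annihilates the new $\mathcal E_j^0$. Vectors in $\mathcal E_j^1$ sum to zero, because the $V$-margin of $p^1$ vanishes. Therefore
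$$M_{j,t}=I+\{\exp(-t)-1\}\Pi_j$$
has column sums one, and it maps $p_t(v,\cdot)$ to $p_0(v,\cdot)$.

Use $M_{j,t}$ in (11). For small $|t|$, uniformly in $\varepsilon$, this is a positive channel satisfying Assumption 2. The coefficients of $\varepsilon^0$ and $\varepsilon^1$ in $P_t$ are now both constant. Thus $P_t-P_0=O(|t|\varepsilon^2)$, and Le Cam's bound completes the proof of Theorem 4. ∎

### A.6 Proof of Theorem 7(a) and (c)

We use the standard uncrossing argument for cut functions. For a hidden vertex $h\in R$, let $K_h$ consist of $h$ and its children in $R$. Give $h$ weight $1$ if $h\in U$, and weight $m+1$ if $h\in L$. A set *splits* $K_h$ if it contains some but not all of it. For $X\subseteq R$, let $b(X)$ be the total weight of the $h$ for which $X$ splits $K_h$.

More generally, a *cost function* is defined in the same way after adding some vertices outside $R$ to each $K_h$.

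**Lemma 11.** *Suppose that $X_1,\dots,X_r\subseteq R$ cover $R$, and that $b_l(X_l)\le d$ for cost functions $b_l$. Then there are disjoint sets $X_l'\subseteq X_l$ that cover $R$ and satisfy $b_l(X'_l)\le d$.*

*Proof.* We have
$$b_1(X_1\setminus X_2)+b_2(X_2\setminus X_1)\le b_1(X_1)+b_2(X_2).$$
To check this, fix $h$. If $h$ counts twice on the left, then $K_h$ meets both differences, so $h$ counts twice on the right. Suppose it counts once, say in the first term. Its enlarged set then has a point in $X_1\setminus X_2$, and another point either outside $X_1$ or in $X_1\cap X_2$. So $h$ counts in $b_1(X_1)$ or in $b_2(X_2)$, respectively.

Whenever two sets overlap, we can therefore replace one by its difference with the other while keeping its cost at most $d$. The sets still cover $R$, and their total size falls. Repeat until they are disjoint. ∎

*Proof of (a).* Let $d=w<\infty$. Then $\mathcal B_d$ covers $R$, and each member has $b(T)\le d$. By Lemma 11, $R$ is partitioned into sets $X$ with $b(X)\le d$, each contained in a solvable $J$-block with $|J|\le d$.

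Since $d\le m$, no such $X$ splits $K_h$ for $h\in L$. Add to $J$ all $j$ for which $X$ splits $K_{U_j}$. This gives a set $J'$ with $|J'|\le2d$, and $X$ is a union of $J'$-blocks. These blocks are solvable by Lemma 2(b). Hence $\bar w\le2d$.

*Proof of (c).* For fixed $d$, enumerate the sets $J$, test their blocks, and solve a linear system. For variable $d$, at most $|R|$ pairs $(J,T)$ form a certificate, so the problem is in NP.

For hardness we reduce from vertex cover, as Akbari et al. (2022) do for the design of interventions. Take an undirected graph on $[m]$ with no isolated vertices. Create an outcome $Y$ with an ordinary hidden parent $L$. For each edge $e=\{j,k\}$, create three treatments and the edges
$$L\to A_e\to A'_e\to A''_e\to Y,\qquad A_e\leftarrow U_j\to A'_e,\qquad A_e\leftarrow U_k\to A''_e .$$
Then $R=\{L,Y\}$ is the only block.

If $J$ misses $e$, then $R\cup\{A_e,A_e',A_e'',U_j,U_k\}$ is a hedge. Conversely, a hedge must contain some $A_e$ by connectivity, and then $A'_e,A''_e$ by the path condition. If $J$ meets $e$, one of these last two vertices has no $J$-hidden edge, which is impossible. So $R$ is solvable exactly when $J$ is a vertex cover, and $w$ is the vertex cover number. ∎

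## Appendix B. An Important Special Case: Longitudinal Problems

Fix the order in the definition of a longitudinal problem. For $t\in R$, let $b_t$ be the cost function obtained by adding to each $K_h$ the treatments that are children of $h$ and precede $t$. We prove Theorem 7(b) in the form
$$w=\bar w=\max_{i\in R}\ \min_{t\in R,\ t\ge i}\ \min\big\{b_t(X):\ i\in X\subseteq R_{\le t}\big\}, \tag{13}$$
where values above $m$ are read as $\infty$. The inner minimum is a hypergraph cut separating $i$ from the treatments and from the vertices after $t$. It reduces to one maximum flow computation (Lawler, 1973).

*Proof.* Let $T$ be a $J$-block with last vertex $t$. We claim that $T$ is solvable exactly when none of its $J$-hidden vertices has a treatment child preceding $t$.

If there is such a child, it is a parent of $t$, and adding it to $T$ gives a hedge. Conversely, any hedge contains a $J$-hidden edge joining $T$ to a vertex outside $R$. That vertex is a treatment, so it is the head of the edge. It is an ancestor of $T$, so it precedes $t$. This proves the claim.

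Let $d$ be the right side of (13). By the claim, a solvable $J$-block with last vertex $t$ has $b_t(T)\le|J|$. If $w<\infty$, then $\mathcal B_w$ covers $R$, so $d\le w$.

Conversely, suppose $d\le m$. By Lemma 11, $R$ is partitioned into sets $X\subseteq R_{\le t}$ with $b_t(X)\le d$, where $t$ depends on $X$. For such an $X$, let $J$ index the hidden variables counted by $b_t(X)$. Then $X$ is a union of $J$-blocks, and each is solvable by the claim. Thus $\bar w\le d$. ∎

As an illustration, order the variables as $U_1,A_1,Y_1,\dots,U_m,A_m,Y_m$, with $m\ge2$. Let each observed variable be a parent of everything later, and take $Y_m$ as the outcome.

First suppose that the children of $U_j$ are $A_j$, $Y_j$ and, for $j<m$, $U_{j+1}$. Every singleton in $R$ has cost at most two. By the claim above, the block of $U_2$ is solvable only if both $U_1$ and $U_2$ are revealed. So $w=2$, and the minimax rate is $\min\{1,\varepsilon^{-2}/\sqrt n\}$, with an exponent that does not depend on the length of the study.

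Now let $A_m$ and $Y_m$ depend on all of $U_1,\dots,U_m$. This is the confounding pattern in the two-period g-computation example of Shpitser et al. (2023). The block of $Y_m$ is then solvable only if every $U_j$ is revealed, so $w=m$. Every estimator needs on the order of $\varepsilon^{-2m}$ observations to reach a fixed small error uniformly over the model.
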